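\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}

\title{A short proof of two-grid convergence for symmetric block-structured
dense systems arising from a nonlocal diffusion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifted-symmetric quadratic collocation of the one-dimensional peridynamic
model with constant kernel leads to a $2\times2$ system with Toeplitz blocks.
For this system, the two-grid method with linear interpolation and damped Jacobi
smoothing has the energy-norm convergence estimate $\sqrt{47/48}$, independent
of the mesh size and the horizon [Chen, Cao, and Serra-Capizzano,
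arXiv:2202.11288]. We give a short, self-contained proof based on two
inequalities for three real numbers. It needs no generating functions and no
eigenvalue theorems. For a relaxation parameter $0<\omega<8/7$ it gives the bound
$\sqrt{1-\omega(8-7\omega)/36}$, which equals $\sqrt{15/16}$ at $\omega=1/2$ and
is below $\sqrt{47/48}$ for all $1/9\le\omega\le1$. Some lower bound on $\omega$
is shown to be necessary for the latter estimate.
\end{abstract}

\noindent{\bf Key words.} two-grid method, nonlocal diffusion, peridynamic model,
block-structured dense system, damped Jacobi iteration

\smallskip
\noindent{\bf AMS subject classifications.} 65M55, 65F10, 74A70

\section{Introduction}\label{sec:1}
Dense structured linear systems appear when nonlocal models of diffusion and
fracture are discretized \cite{Du,Silling}. With piecewise quadratic
collocation, the unknowns split into values at the mesh points and values at the
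midpoints. The shifted-symmetric scheme of \cite{CSY} then has a matrix of the
form
\begin{equation}\label{eq:block}
\cA=\begin{bmatrix}A&B\\ B^T&\widehat A\end{bmatrix}
\end{equation}
with Toeplitz blocks. Their bandwidth is governed by the ratio $r$ of the
horizon to the mesh size, which may be arbitrarily large.

The analysis of the two-grid method (TGM) for such problems usually follows Ruge
and St\"uben \cite{RS}, who combine a smoothing property with an approximation
property. For Toeplitz matrices whose diagonal is comparable to the first
off-diagonal, uniform convergence is established in \cite{CCS98,PS}. This
comparability fails when $r$ is large. Chen and Deng \cite{CD} overcame the
difficulty for scalar Toeplitz systems with an inequality for sums of
Laplacian-like matrices \cite[Lemma 3.10]{CD}. They prove it by the
Grenander--Szeg\H{o} theorem and a three-case estimate of a trigonometric sum.

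The block system \eqref{eq:block}, in one dimension and with a constant kernel,
was treated by Chen, Cao, and Serra-Capizzano \cite{CCS}. Their main result
\cite[Theorem 4.10]{CCS} bounds the TGM convergence factor by $\sqrt{47/48}$.
(All numbers and comparisons refer to the arXiv version.) Their proof, the only
earlier one known to us, discards the coupling block $B$ and applies the
Chen--Deng inequality to $A$ and $\widehat A$. It then joins the two blocks by
irreducible diagonal dominance. Separate Gerschgorin arguments give positive
definiteness and control the smoother.

In this paper we use the coupling block instead. Its $2r$ nonzero diagonals are
all equal, so they can be grouped into $r$ adjacent pairs, and each pair
controls the first differences of \emph{both} families of unknowns by the
triangle inequality. This one step gives positive definiteness and replaces the
Chen--Deng inequality. A second three-point inequality bounds the largest
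eigenvalue. The whole proof consists of two short lemmas and the usual two-grid
computation, and it quotes no outside result. For the same system and method, it
gives the factor
\[
\sqrt{1-\omega(8-7\omega)/36},\qquad 0<\omega<8/7,
\]
where $\omega$ is the Jacobi relaxation parameter. This is below $\sqrt{47/48}$
for $1/9\le\omega\le1$. The parameter is not displayed in
\cite[Theorem 4.10]{CCS}, and the supporting smoothing lemma is stated for
$0<\omega\le1$. However, the estimate $\sqrt{47/48}$ is false for very small
$\omega$. Our range contains every $\omega\le1$ for which that lemma is valid, as
well as both values used in the experiments of \cite{CCS}; see
Remark~\ref{rem:omega}.

The individual tools are not new. Writing a nonlocal matrix as a sum of
Laplacian-like matrices follows \cite{CD}. The choice of the coarse vector is the
usual one \cite{CD,CCS98,PS}, and the final computation is that of \cite{RS}.
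Comparing quadratic forms along short paths, and bounding the opposite end of the
spectrum by odd cycles, are techniques from the theory of Markov chains
\cite{DSC,DS}; for decompositions of a graph into triangles, see also
\cite{CEG,KM}. Our contribution is the choice of paths and triangles for
\eqref{eq:block}.

Section~\ref{sec:2} specifies the system and the method, and Section~\ref{sec:3}
contains the proof. Section~\ref{sec:4} closes with brief comments on its scope.

\section{Block-structured dense system and two-grid method}\label{sec:2}

\subsection{Application in the peridynamic model}
Consider the stationary problem
\[
\frac{3}{\delta^{3}}\int_{x-\delta}^{x+\delta}\bigl[u(x)-u(y)\bigr]\,dy=f(x),
\qquad 0<x<1,
\]
with $u$ prescribed on $[-\delta,0]\cup[1,1+\delta]$. Let $h=1/N$ and
$r=\max\{1,\lfloor\delta/h\rfloor\}$. The unknown $u_p$ approximates $u(ph)$ for
$p=\frac12,1,\frac32,\dots,N-\frac12$, and the unknowns are stored in the block
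order
\begin{equation}\label{eq:order}
\nu=(\nu_1,\dots,\nu_{2N-1})^T
=\bigl(u_1,\dots,u_{N-1},\,u_{1/2},\dots,u_{N-1/2}\bigr)^T .
\end{equation}
Up to a positive factor, which does not affect the method, the shifted-symmetric
scheme has the matrix \eqref{eq:block} whose entry coupling $u_p$ and $u_q$ is
$a_{|p-q|}$, where \cite[(2.10)--(2.11)]{CCS}
\begin{equation}\label{eq:coef}
\begin{gathered}
a_0=12r-2,\qquad a_{1/2}=a_{3/2}=\dots=a_{r-1/2}=-4,\\
a_m=-2\quad(m=1,\dots,r-1),\qquad a_r=-1,\qquad a_s=0\quad(s>r).
\end{gathered}
\end{equation}
From now on $N\ge2$ and $r\ge1$ are arbitrary integers. We write $(\cdot,\cdot)$
and $\|\cdot\|$ for the Euclidean inner product and norm, and
$\|\nu\|_{\cA}^2=(\cA\nu,\nu)$.

\subsection{Two-grid method}
As in \cite{CCS}, the prolongation $P:\mathbb R^{N-1}\to\mathbb R^{2N-1}$ is
linear interpolation applied to the whole vector \eqref{eq:order}:
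\[
(Py)_{2j}=y_j\quad(1\le j\le N-1),\qquad
(Py)_{2j-1}=\tfrac12(y_{j-1}+y_j)\quad(1\le j\le N),
\]
with $y_0=y_N=0$. The restriction is $\frac12P^T$, and the coarse matrix is the
Galerkin product. Since the diagonal of $\cA$ is $a_0I$, the damped Jacobi
operator and the coarse grid correction are
\begin{equation}\label{eq:ST}
S=I-\frac{\omega}{a_0}\cA,\qquad T=I-P(P^T\cA P)^{-1}P^T\cA .
\end{equation}
These are the operators $S_K$ and $T_K$ of \cite{CCS}, and the convergence
factor of the TGM is $\|ST\|_{\cA}$. Lemma~\ref{lem:energy} shows that $\cA$ is
positive definite, so $T$ and this norm are well defined.

\section{Convergence of TGM for the block-structured dense system}\label{sec:3}
Given $\nu$ as in \eqref{eq:order}, put $u_p=0$ for all other
$p\in\frac12\mathbb Z$, and define
\[
E_s=\sum_{p\in\frac12\mathbb Z}(u_{p+s}-u_p)^2=E_{-s},
\qquad s\in\tfrac12\mathbb Z .
\]
We have $E_s=2\|\nu\|^2-2\sum_pu_pu_{p+s}$, and \eqref{eq:coef} gives
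$\sum_{s>0}|a_s|=6r-1=a_0/2$. Hence
\begin{equation}\label{eq:form}
(\cA\nu,\nu)=\sum_{s>0}|a_s|\,E_s .
\end{equation}
We use the following inequalities for real $x,y,z$:
\begin{align}
(x-z)^2&\le2(x-y)^2+2(y-z)^2,\label{eq:t1}\\
(x-y)^2+(y-z)^2+(x-z)^2&\le3(x^2+y^2+z^2).\label{eq:t2}
\end{align}
The right side exceeds the left by $(x-2y+z)^2$ in the first and by $(x+y+z)^2$
in the second.

\begin{lemma}\label{lem:energy}
Let $\cA$ be given by \eqref{eq:block} and \eqref{eq:coef}. For every
$\nu\in\mathbb R^{2N-1}$,
\[
rE_1\le(\cA\nu,\nu)\le\tfrac74a_0\|\nu\|^2 .
\]
In particular, $\cA$ is positive definite.
\end{lemma}

\begin{proof}
Take $(x,y,z)=(u_p,u_{p+s+1},u_{p+1})$ in \eqref{eq:t1} and sum over $p$. This
gives $E_1\le2E_s+2E_{s+1}$. Split the $2r$ numbers
$-r+\frac12,-r+\frac32,\dots,r-\frac12$ into $r$ pairs $\{s,s+1\}$ and add the
corresponding inequalities. By \eqref{eq:form},
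\[
rE_1\le4\bigl(E_{1/2}+E_{3/2}+\dots+E_{r-1/2}\bigr)\le(\cA\nu,\nu).
\]
Since $u$ has finite support, $E_1>0$ unless $\nu=0$.

For the upper bound, let $G_s=4\|\nu\|^2-E_s=\sum_p(u_{p+s}+u_p)^2\ge0$. Taking
$(x,y,z)=(u_p,u_{p+m/2},u_{p+m})$ in \eqref{eq:t2} and summing over $p$ gives
$2E_{m/2}+E_m\le9\|\nu\|^2$, that is, $2G_{m/2}+G_m\ge3\|\nu\|^2$. For odd $m$
with $1\le m\le r$ we have $|a_{m/2}|=4\ge2|a_m|$, and these $|a_m|$ add up to
$r$ for either parity of $r$. Therefore
\[
2a_0\|\nu\|^2-(\cA\nu,\nu)=\sum_{s>0}|a_s|\,G_s
\ge\sum_{\substack{1\le m\le r\\ m\ \mathrm{odd}}}|a_m|\,(2G_{m/2}+G_m)
\ge3r\|\nu\|^2\ge\tfrac14a_0\|\nu\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\cA$ be given by \eqref{eq:block} and \eqref{eq:coef}. For every
$\nu\in\mathbb R^{2N-1}$, the vector $y=(\nu_2,\nu_4,\dots,\nu_{2N-2})^T$
satisfies
\[
a_0\|\nu-Py\|^2\le9\|\nu\|_{\cA}^2 .
\]
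\end{lemma}

\begin{proof}
Put $\nu_0=\nu_{2N}=0$ and $d_j=\nu_j-\nu_{j-1}$. The even components of
$\nu-Py$ vanish, and the odd ones are $\frac12(d_{2j-1}-d_{2j})$, $1\le j\le N$.
With $\Delta_p=u_{p+1}-u_p$, the ordering \eqref{eq:order} gives
\[
(d_1,\dots,d_{2N})=\bigl(\Delta_0,\dots,\Delta_{N-2},\;
\Delta_{N-1}+\Delta_{-1/2},\;\Delta_{1/2},\dots,\Delta_{N-1/2}\bigr).
\]
Thus each odd component is half a signed sum of at most three of the $\Delta_p$,
and no $\Delta_p$ is used twice. By the Cauchy--Schwarz inequality,
\[
\|\nu-Py\|^2\le\tfrac34\sum_p\Delta_p^2=\tfrac34E_1 .
\]
Now use $a_0\le12r$ and $rE_1\le\|\nu\|_{\cA}^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $r\ge1$, let $\cA$ be given by \eqref{eq:block} and
\eqref{eq:coef}, and let $S$ and $T$ be given by \eqref{eq:ST} with
$0<\omega<8/7$. Then
\begin{equation}\label{eq:main}
\|ST\|_{\cA}\le\sqrt{1-\frac{\omega(8-7\omega)}{36}}<1 .
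\end{equation}
In particular,
\[
\|ST\|_{\cA}<\sqrt{47/48}\qquad\text{for all }\ \tfrac19\le\omega\le1 .
\]
\end{theorem}

\begin{proof}
Let $e=T\nu$ and $\rho=\cA e$. By \eqref{eq:ST}, $P^T\rho=0$ and $\nu-e$ lies in
the range of $P$. So $e$ and $\nu-e$ are $\cA$-orthogonal, and
$\|e\|_{\cA}\le\|\nu\|_{\cA}$. With the vector $y$ that Lemma~\ref{lem:approx}
assigns to $e$,
\[
\|e\|_{\cA}^2=(\rho,e-Py)\le\frac{3}{\sqrt{a_0}}\,\|\rho\|\,\|e\|_{\cA},
\qquad\text{hence}\qquad
\frac{\|\rho\|^2}{a_0}\ge\frac{\|e\|_{\cA}^2}{9}.
\]
Since $Se=e-\omega\rho/a_0$, the upper bound in Lemma~\ref{lem:energy} gives
\begin{align*}
\|Se\|_{\cA}^2
&=\|e\|_{\cA}^2-\frac{2\omega}{a_0}\|\rho\|^2
  +\frac{\omega^2}{a_0^2}(\cA\rho,\rho)\\
&\le\|e\|_{\cA}^2-\omega\Bigl(2-\frac74\omega\Bigr)\frac{\|\rho\|^2}{a_0}
\le\Bigl(1-\frac{\omega(8-7\omega)}{36}\Bigr)\|e\|_{\cA}^2 .
\end{align*}
This proves \eqref{eq:main}. The concave function $\omega(8-7\omega)$ equals
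$65/81$ at $\omega=1/9$ and $1$ at $\omega=1$. It therefore exceeds $3/4=36/48$
on $[1/9,1]$.
\end{proof}

\begin{remark}[The relaxation parameter]\label{rem:omega}
The estimate $\sqrt{47/48}$ cannot hold on all of $(0,1]$. For a nonzero
$e=Te$, Lemma~\ref{lem:energy} gives
\[
\|STe\|_{\cA}\ge\|e\|_{\cA}-\frac{\omega}{a_0}\|\cA e\|_{\cA}
\ge\Bigl(1-\frac74\omega\Bigr)\|e\|_{\cA},
\]
so $\|ST\|_{\cA}>\sqrt{47/48}$ whenever $\omega\le1/200$. The proof in
\cite{CCS} goes through the smoothing inequality \cite[Lemma 4.8]{CCS}
\[
\|Se\|_{\cA}^2\le\|e\|_{\cA}^2-\frac{1}{2a_0}\|\cA e\|^2
\qquad\text{for all }e .
\]
The expansion of $\|Se\|_{\cA}^2$ above holds for every $e$ and shows that this
inequality forces $\omega\ge1/4$. The eigenvalue bound
$\lambda_{\max}(\cA)\le2a_0$ used in \cite{CCS} yields it only at $\omega=1/2$.
Theorem~\ref{thm:main} thus covers every $\omega\le1$ to which that argument can
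apply. For $\omega<1/9$ we claim only \eqref{eq:main}.
\end{remark}

\begin{remark}[The parameters used in practice]
The bound \eqref{eq:main} equals $\sqrt{15/16}$ at $\omega=1/2$ and
$\sqrt{35/36}$ at $\omega=1$. By Lemma~\ref{lem:energy}, $\|S\|_{\cA}\le1$ for
$0<\omega\le8/7$, so additional pre- or post-smoothing with such parameters
preserves the bound. For the choice
$(\omega_{\rm pre},\omega_{\rm post})=(1,1/2)$ of \cite[Section 5]{CCS}, the
two-grid factor is therefore at most $\sqrt{15/16}$. If only $\omega=1/2$ is
wanted, the second half of the proof of Lemma~\ref{lem:energy} can be omitted.
The trivial bound $E_s\le4\|\nu\|^2$ then gives
$(\cA\nu,\nu)\le2a_0\|\nu\|^2$ and the factor $\sqrt{17/18}$, which is still
below $\sqrt{47/48}$.
\end{remark}

\section{Conclusions}\label{sec:4}
For the symmetric quadratic collocation system of the one-dimensional
peridynamic model with constant kernel, the two-grid estimate of \cite{CCS}
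follows from the three-point inequalities \eqref{eq:t1} and \eqref{eq:t2}. The
resulting bound is smaller, is independent of the mesh size and the horizon, and
is explicit in the relaxation parameter. The argument uses the symmetry of $\cA$
and the signs of its entries on the finest level. It does not address the
nonsymmetric systems or the full V-cycle, both of which are left as questions in
\cite{CCS}.

\end{document}
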